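# THE COST OF NEGLECTING DEPENDENCE IN STOCHASTIC PROGRAMMING WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

The error of an empirical optimal value in an unconstrained or deterministically constrained Lipschitz stochastic program is controlled by the Wasserstein distance $W_N$ between the empirical and the true distribution. Kaňková and Houda replace $W_N$, taken with the $\mathcal L_1$ norm, by the sum $M_N$ of the one-dimensional marginal distances. However, $M_N$ is only a lower bound for $W_N$. We ask how much is lost.

Consider independent sampling in dimension $s\ge2$. Suppose that the largest and the second largest absolute coordinates have tails at most $t^{-\nu}$ and $t^{-\kappa}$, where $1<\nu\le\kappa$. We determine the worst-case order of $\mathbb E(W_N-M_N)$ up to a logarithmic factor. In the plane the exponent is $\min\{1/2,1-1/\kappa\}$, whatever the value of $\nu$. For $s\ge3$ a third regime appears, in which the two indices interact. We also prove that, for a stable law with a density and index $\nu\in(1,2)$, the ratio $W_N/M_N$ tends to one in probability if and only if $\nu<s/(s-1)$ and each open coordinate half-space contains at most one direction of the spectral measure.

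*Keywords:* stochastic programming, empirical estimates, Wasserstein metric, $\mathcal L_1$ norm, marginal distributions, heavy tails, convergence rate

*Classification:* 90C15, 60B10, 60G70

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$, $s\ge2$, be an integrable random vector with distribution function $F$, law $\mathbb P_F$ and marginal distribution functions $F_i$. Throughout, $\mathbb R^s$ carries the norm $\|z\|=\sum_i|z_i|$. Let $X$ be a nonempty deterministic set, and let $g_0(x,\cdot)$ be Lipschitz with a constant $L$ common to all $x\in X$. We consider the problem

$$\text{to find}\quad\varphi(F,X)=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X\},\tag{1}$$

whose value is assumed finite. Let $F^N$ be the empirical distribution function of a sample $\xi^1,\dots,\xi^N$, and let $\mathcal L$ be the set of 1-Lipschitz functions vanishing at the origin. Then

$$|\varphi(F,X)-\varphi(F^N,X)|\le LW_N,\qquad W_N:=\sup_{f\in\mathcal L}\int f\,\mathrm d(\mathbb P_{F^N}-\mathbb P_F).\tag{2}$$

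The rates in Kaňková and Houda [9] rest on their Proposition 3.1, which puts

$$M_N:=\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i(t)-F_i^N(t)|\,\mathrm dt$$

in the place of $W_N$. They point out that this neglects the dependence between the components. The replacement is not valid in general. The uniform laws on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have equal marginals, but give different expectations to $|z_1-z_2|$. In fact, $M_N$ is the supremum in (2) over the additive functions only, so

$$D_N:=W_N-M_N\ge0 .$$

Still, $M_N$ is an attractive quantity, since it involves only one-dimensional distribution functions. We therefore ask: **how large is the remainder $D_N$, and when is it negligible compared with $M_N$?**

Let $z_{(1)}\ge z_{(2)}$ be the two largest of $|z_1|,\dots,|z_s|$. Suppose that the sample is independent and that $\xi_{(1)}$, $\xi_{(2)}$ have tails at most $t^{-\nu}$, $t^{-\kappa}$, with $1<\nu\le\kappa<\infty$. Theorem 4.1 shows that the worst-case order of $\mathbb ED_N$ is $N^{-\beta}$, up to a logarithmic factor, where

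$$\beta=\begin{cases}1-\dfrac1\kappa&\text{if }\ \kappa\le\dfrac{2s-2}{2s-3},&\text{(I)}\\[2mm]\dfrac1s&\text{if }\ \dfrac1\kappa+\dfrac1{(s-1)\nu}\le1,&\text{(II)}\\[2mm]\dfrac12-u^*\Big(\dfrac1\nu-\dfrac12\Big)&\text{otherwise},&\text{(III)}\end{cases}\tag{3}$$

and

$$u^*=\frac{s-2}{s-2+2(s-1)(1/\nu-1/\kappa)} .$$

Theorem 4.3 treats tails of stable type. For laws with a density bounded below on some cube, it gives a necessary and sufficient condition for $W_N/M_N\to1$.

The main idea is as follows. Near a coordinate axis, the error of the marginal forces a large net flow of mass along that axis. With the $\mathcal L_1$ cost, points can be rematched in the direction of this flow free of charge. This removes much of the transversal mismatch, however sparse the points are.

Section 2 recalls earlier results. Section 3 contains the assumptions and auxiliary assertions, and Section 4 the main results. Examples follow in Section 5 and a discussion in Section 6.

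## 2. BRIEF HISTORICAL SURVEY

For two laws with a common copula, the Wasserstein distance with the $\mathcal L_1$ norm equals the sum of the marginal distances [3]; see also [1]. An empirical law does not generally share the copula of $F$. A decomposition of separable transport costs into lower-dimensional problems is studied in [2].

The behaviour of the summands of $M_N$ is well understood.

**Theorem 2.1.** (del Barrio, Giné and Matrán [5]) Let the sample be independent and $\nu\in(1,2)$. The sequence $N^{1-1/\nu}\int|F_i-F_i^N|\,\mathrm dt$ is stochastically bounded if and only if $\sup_{t>0}t^\nu\,\mathbb P\{|\xi_i|>t\}<\infty$.

For $W_N$ the dimension matters, as Dudley [7] showed.

**Theorem 2.2.** (Fournier and Guillin [8, Theorem 1]) Let the sample be independent, $q>1$ and $q\neq s/(s-1)$. Put $\epsilon_N=N^{-1/2}\log(1+N)$ if $s=2$, and $\epsilon_N=N^{-1/s}$ if $s\ge3$. Then

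$$\mathbb EW_N\le C(s,q)\,(\mathbb E\|\xi\|^q)^{1/q}\big(\epsilon_N+N^{1/q-1}\big).$$

Dedecker and Merlevède [4] give versions under weak moment conditions, and limit theorems are surveyed in [6]. These results control $D_N$ only through $D_N\le W_N$, that is, with the exponent $\min\{1/s,1-1/\nu\}$. The exponent (3) is strictly larger whenever $\nu<\kappa$ and $\nu<s/(s-1)$. We know of no earlier study of the difference itself.

Several ideas below come from elsewhere. The use of a separate index for the second largest coordinate goes back to Ledford and Tawn [11] and to hidden regular variation [12]. Lemma 3.6 uses Dudley's multiscale method, and our division into dyadic shells follows [8]. Matching in which motion in one direction is free is known as rightward matching [10, 14]. In our problem the free direction and its capacity are both random, being determined by the marginal error.

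## 3. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

We use the following assumptions. The first is in force throughout.

**A.1** $\mathbb E\|\xi\|<\infty$, and $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

**A.2** For some $1<\nu\le\kappa<\infty$ and all $t>0$,
$$\mathbb P\{\xi_{(1)}>t\}\le t^{-\nu},\qquad\mathbb P\{\xi_{(2)}>t\}\le t^{-\kappa}.$$

**A.3** There are $\nu>1$ and a nonzero finite measure $\Gamma$ on the unit sphere such that
$$N\,\mathbb P\{N^{-1/\nu}\xi\in B\}\to\Lambda(B)$$
for all Borel sets $B$ bounded away from $0$ with $\Lambda(\partial B)=0$. Here $\Lambda$ is the image of $\nu t^{-\nu-1}\mathrm dt\,\Gamma(\mathrm d\theta)$ under $(t,\theta)\mapsto t\theta$.

**A.4** $\mathbb P_F$ has a density that is bounded away from zero on some cube.

Constant factors in A.2 can be removed by rescaling $\xi$. A stable law with index $\nu\in(1,2)$ fulfills A.3, and $\Gamma$ has the same directions as its spectral measure [13, Section 4.4]. If such a law has a density, the density is continuous, so A.4 holds too.

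**Definition 3.1.** The measure $\Gamma$ is *separated* if each of the $2s$ half-spaces $\{z_i>0\}$, $\{z_i<0\}$ contains at most one point of $\operatorname{supp}\Gamma$.

The letters $C,c$ denote positive constants that do not depend on $N$. We put

$$\gamma=1-\frac1s,\qquad\bar\gamma=1-\frac1{2s-2},\qquad\text{so that}\quad\frac12\le\gamma\le\bar\gamma .$$

### 3.1. Stability

The assertions of this subsection hold for every realization of the sample. Define

$$\sigma=N(\mathbb P_{F^N}-\mathbb P_F),\qquad H_i(t)=\sigma\{z_i>t\}=N\big(F_i(t)-F_i^N(t)\big).$$

Since $\sigma$ has total mass zero, every Lipschitz $h:\mathbb R\to\mathbb R$ satisfies

$$\int h(z_i)\,\mathrm d\sigma=\int h'(t)H_i(t)\,\mathrm dt.\tag{4}$$

Hence $NM_N=\sum_i\int|H_i|$ is the maximum of $\int\sum_ih_i(z_i)\,\mathrm d\sigma$ over 1-Lipschitz functions $h_i$. It is attained for $h_i'=\operatorname{sgn}H_i$.

The bound (2) cannot be improved, even for one fixed problem. The set $\mathcal L$ is compact and metrizable under locally uniform convergence, so it is a continuous image $x\mapsto f_x$ of the Cantor set $X$. For $g_0(x,z)=f_x(z)-\mathbb E_Ff_x(\xi)$ we have $\varphi(F,X)=0$ and $\varphi(F^N,X)=-W_N$ for all samples.

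Let $e_1,\dots,e_s$ be the coordinate vectors. For $f\in\mathcal L$ put

$$f_i(t)=f(te_i),\qquad r(z)=f(z)-\sum_if_i(z_i),\qquad\pi_i(t)=1-f_i'(t)\operatorname{sgn}H_i(t)\ge0 .$$

When an index $i$ is fixed, we write $z=(t,y)$ with $t=z_i$ and $y\in\mathbb R^{s-1}$. The total variation on an interval $I$ is denoted by $\operatorname{TV}_I$.

**Lemma 3.2.** We have

$$ND_N=\sup_{f\in\mathcal L}\Big\{\int r\,\mathrm d\sigma-\sum_i\int|H_i|\pi_i\,\mathrm dt\Big\}.\tag{5}$$

The function $r$ is 2-Lipschitz, and $|r(t,y)|\le2\|y\|$. If $H_i>0$ a.e. on an interval $I$, or $H_i<0$ a.e. on $I$, then for every $y$

$$\operatorname{TV}_I\,r(\cdot,y)\le2\int_I\pi_i\,\mathrm dt+2\|y\|.\tag{6}$$

*Proof.* Relation (5) follows from (4). The next two claims follow from
$$r(t,y)=f(t,y)-f(t,0)-\sum_{j\ne i}f_j(z_j).$$

Let $\epsilon$ be the sign of $H_i$ on $I$. For every $y$, the function $\psi_y(t)=t-\epsilon f(t,y)$ is nondecreasing. The increase of $\psi_0$ over $I$ is $\int_I\pi_i$. Since $|\psi_y-\psi_0|\le\|y\|$, the increase of $\psi_y$ is at most $\int_I\pi_i+2\|y\|$. Finally, $r(\cdot,y)$ differs from $\epsilon(\psi_0-\psi_y)$ by a constant. □

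The next two lemmas give lower bounds.

**Lemma 3.3.** Let $\alpha_1,\alpha_2\in\mathbb R$ and $\eta>0$. Suppose that $H_i>0$ on $[\alpha_i,\alpha_i+\eta]$ for $i=1,2$, and that no sample point lies in $\{z_1>\alpha_1,\ z_2>\alpha_2\}$. Then

$$D_N\ge2\eta\,\mathbb P_F\{z_1>\alpha_1+\eta,\ z_2>\alpha_2+\eta\}.$$

*Proof.* Let $h(z)=\sum_ih_i(z_i)$ with $h_i'=\operatorname{sgn}H_i$, and put $f(z)=\max_j\{h(\xi^j)-\|z-\xi^j\|\}$. Then $f$ is 1-Lipschitz, and $f\le h$ with equality at the sample points. Hence $D_N\ge\int(h-f)\,\mathrm d\mathbb P_F$. Moreover,

$$h(z)-f(z)=\min_j\sum_i\big[\,|z_i-\xi_i^j|+h_i(z_i)-h_i(\xi_i^j)\big],$$

and all the brackets are nonnegative. Let $z_i>\alpha_i+\eta$ for $i=1,2$. For each $j$ there is an $i\in\{1,2\}$ with $\xi_i^j\le\alpha_i$. The corresponding bracket equals $\int_{\xi^j_i}^{z_i}(1+h_i')\,\mathrm dt\ge2\eta$. □

**Lemma 3.4.** Let $Q=I_1\times\dots\times I_s$ be a closed box of volume $|Q|$, and let $n\ge1$. Suppose that

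1. $\ell:=(|Q|/n)^{1/s}$ does not exceed the shortest side of $Q$;
2. $\mathbb P_F$ has a density at least $c_0n/(N|Q|)$ on $Q$;
3. at most $2n$ sample points lie in $Q$.

Then
$$ND_N\ge c(s)\,c_0\,n\ell-\sum_i\int_{I_i}|H_i|\,\mathrm dt .$$

*Proof.* Take $h_i'=\operatorname{sgn}H_i$ outside $I_i$ and $h_i'=0$ on $I_i$. Then $h=\sum_ih_i(z_i)$ is constant on $Q$. Let $d(z)$ be the distance from $z$ to the union of the sample and $\mathbb R^s\setminus Q$. The function $h-d$ is 1-Lipschitz, as one sees by splitting a segment where it crosses $\partial Q$. By (4),

$$\int(h-d)\,\mathrm d\sigma=NM_N-\sum_i\int_{I_i}|H_i|\,\mathrm dt+N\int_Qd\,\mathrm d\mathbb P_F .$$

The set $\{z\in Q: d(z)<\epsilon\ell\}$ has volume at most $2n(2\epsilon\ell)^s+2s\epsilon|Q|$. This is at most $|Q|/2$ for a small $\epsilon=\epsilon(s)$. □

Under A.4 we may apply Lemma 3.4 to a fixed cube with $n=N$. Since $\mathbb E|H_i(t)|\le\sqrt N$, we obtain

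$$\mathbb P\{D_N\ge cN^{-1/s}\}\to1\qquad\text{if }s\ge3\text{ and A.4 holds}.\tag{7}$$

### 3.2. Empirical estimates

In the next three assertions the marginals $F_i$ are continuous, $N\ge2$, and an index $i$ is fixed. We put $\lambda=C_0\log N$, where $C_0=C_0(s)$ is large. In particular, $\lambda\ge1+\log_2N$.

Let $G\subset\mathbb R\times[-R,R]^{s-1}$ be a Borel set. Write
$$G(I,K)=G\cap(I\times K),\qquad m(I,K)=N\mathbb P_F(G(I,K)),$$
and omit $K$ when it is the whole cube $[-R,R]^{s-1}$. The dyadic subcubes of generation $j$ partition this cube into $2^{j(s-1)}$ parts.

We call the sample *regular for $G$* if

$$|\sigma(G(I,K))|\le\sqrt{\lambda m(I,K)}+\lambda,\qquad|\sigma\{z_i\in I\}|\le\sqrt{\lambda N\mathbb P\{\xi_i\in I\}}+\lambda\tag{8}$$

for all intervals $I$ and all dyadic subcubes $K$ of generation at most $\log_2N$.

**Lemma 3.5.** The sample is regular for $G$ with probability at least $1-N^{-3}$.

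*Proof.* Divide $\mathbb R$ into $N$ intervals of $F_i$-measure $1/N$. There are at most $N^2$ unions $I$ of consecutive intervals and at most $2N^{s-1}$ cubes $K$. For these sets, Bernstein's inequality and a union bound give (8) with $\lambda/4$ in place of $\lambda$, with the required probability. An arbitrary interval lies between two such unions, the smaller possibly empty, whose expected counts differ by at most 2. This gives (8). □

**Lemma 3.6.** Let the sample be regular for $G$, let $f\in\mathcal L$, and let $I$ be a bounded interval with $m=m(I)$. Then

$$\Big|\int_{G(I)}r\,\mathrm d\sigma\Big|\le C\lambda R(m+1).\tag{9}$$

If, moreover, $v\ge1$ and $\operatorname{TV}_I\,r(\cdot,y)\le vR$ for all $y\in[-R,R]^{s-1}$, then

$$\Big|\int_{G(I)}r\,\mathrm d\sigma\Big|\le C\lambda^2R\,(m+1)^{\gamma}v^{1/s}.\tag{10}$$

*Proof.* We have $|\sigma|(G(I))\le\sigma(G(I))+2m\le C\lambda(m+1)$ and $|r|\le2sR$. This proves (9), and also (10) when $v\ge m+1$. Otherwise put $q=((m+1)/v)^{1/s}>1$ and $J=\lfloor\log_2q\rfloor\le\log_2N$.

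Consider first a continuous function $w$ on $I$ with $|w|\le\alpha$ and $\operatorname{TV}_Iw\le V$. Let $k(x)$ be the number of components of $\{w>x\}$. Banach's indicatrix formula gives $\int_{-\alpha}^\alpha k(x)\,\mathrm dx\le2\alpha+V$. By (8) and the Cauchy–Schwarz inequality,
$$|\sigma(G(\{w>x\},K))|\le\sqrt{\lambda k(x)m(I,K)}+\lambda k(x).$$
Since $w=-\alpha+\int_{-\alpha}^\alpha\mathbf 1\{w>x\}\,\mathrm dx$, it follows that

$$\Big|\int_{G(I,K)}w(t)\,\mathrm d\sigma\Big|\le C\sqrt{\lambda m(I,K)\,\alpha(\alpha+V)}+C\lambda(\alpha+V).\tag{11}$$

Define $r_j(t,y)=r(t,y_K)$ for $y\in K$, where $K$ has generation $j$ and centre $y_K$. Put $r_{-1}=0$. On each such $K$, the difference $r_j-r_{j-1}$ is a function of $t$ to which (11) applies with $\alpha=CR2^{-j}$ and $V=2vR$. Summing over $K$ with the Cauchy–Schwarz inequality gives, for $0\le j\le J$,

$$\Big|\int_{G(I)}(r_j-r_{j-1})\,\mathrm d\sigma\Big|\le CR\Big(\sqrt{\lambda mv\,2^{j(s-2)}}+\lambda v\,2^{j(s-1)}\Big)\le C\lambda R\,\frac{m+1}q .$$

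Finally, $|r-r_J|\le CR/q$, so this remainder also contributes at most $C\lambda R(m+1)/q$. Adding the $J+2\le C\lambda$ terms proves (10). □

The next proposition is the key step. For $k\ge1$ define the interval

$$T_k=\{t>2\mid2^{-k-1}<\mathbb P\{\xi_i>t\}\le2^{-k}\}.$$

The bound below does not involve the length of $T_k$.

**Proposition 3.7.** Let $G\subset T_k\times[-R,R]^{s-1}$. Suppose that $N\mathbb P_F(G)\le C_1m$, where $1\le m\le N2^{-k}$. Then there is a random variable $Y\ge0$ with

$$\mathbb EY\le C(s,C_1)\,\lambda^7R\,m^{\bar\gamma}$$

such that, whenever the sample is regular for $G$,

$$\int_Gr\,\mathrm d\sigma-\frac1\lambda\int_{T_k}|H_i|\pi_i\,\mathrm dt\le Y\qquad\text{for all }f\in\mathcal L.\tag{12}$$

*Proof.* Put $n=N2^{-k}$ and $J=\lfloor\log_2m\rfloor$. For $0\le j\le J$, divide $(2^{-k-1},2^{-k}]$ into $2^j$ equal half-open intervals. Their nonempty preimages in $T_k$ under $t\mapsto\mathbb P\{\xi_i>t\}$ are the *blocks* of generation $j$. Such a block $I$ satisfies
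$$m(I)\le N\mathbb P\{\xi_i\in I\}\le w_j:=n2^{-j},\qquad w_j\ge1 .$$
Call $I$ *good* if $H_i\ge\sqrt{w_j}$ throughout $I$ or $H_i\le-\sqrt{w_j}$ throughout $I$. Call it *bad* otherwise.

Fix a point $t_I$ in each block. For a regular sample, $H_i$ oscillates on $I$ by at most $2\lambda\sqrt{w_j}$. So a bad block has $|H_i(t_I)|\le3\lambda\sqrt{w_j}$. The variable $H_i(t_I)$ is a centred binomial variable with variance at least $n/4$, and its atoms have probability at most $C/\sqrt n$. Therefore

$$\mathbb P\{\text{the sample is regular and }I\text{ is bad}\}\le C\lambda2^{-j/2}.\tag{13}$$

Partition $T_k$ into the maximal good blocks and the remaining blocks of generation $J$. The latter are bad. A maximal good block of generation $j\ge1$ has a bad parent. By (13), the probability that the sample is regular and a given block of generation $j$ belongs to the partition is at most $C\lambda2^{-j/2}$.

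Let $I$ be a good block of generation $j$. Put $\mu=R^{-1}\int_I\pi_i$ and $\hat m=m(I)+1\le2w_j$. By (6), we can apply (10) with $v=2\mu+2s$. The contribution of $I$ to the left side of (12) is thus at most

$$R\Big(C\lambda^2\hat m^{\gamma}(1+\mu^{1/s})-\lambda^{-1}\sqrt{\hat m/2}\;\mu\Big)\le C\lambda^5R\,\hat m^{\bar\gamma}.$$

Here we used $a\mu^{1/s}-b\mu\le a^{s/(s-1)}b^{-1/(s-1)}$ and $(2s+1)/(s-1)\le5$. By (9), a bad block contributes at most $C\lambda R\hat m$. None of these bounds depends on $f$. Let $Y$ be their sum over the partition when the sample is regular, and let $Y=0$ otherwise.

Over the blocks of one generation, $\sum_I\hat m\le(C_1+1)m$. Hölder's inequality then gives
$$\sum_I\hat m^{\bar\gamma}\le C2^{j(1-\bar\gamma)}m^{\bar\gamma}\le C2^{j/2}m^{\bar\gamma}.$$
Consequently,
$$\mathbb EY\le C(J+1)\lambda^6Rm^{\bar\gamma}+C\lambda^2R\,2^{-J/2}m\le C\lambda^7Rm^{\bar\gamma}.\qquad\square$$

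The remaining two assertions do not need continuous marginals.

**Lemma 3.8.** Let $B\subset\{\|z\|\le R\}$ be a Borel set, $n=N\mathbb P_F(B)$ and $\gamma<\delta\le1$. Then
$$\mathbb E\sup_{f\in\mathcal L}\Big|\int_Bf\,\mathrm d\sigma\Big|\le C(s,\delta)\,R\,n^\delta .$$

*Proof.* Condition on the number $n'$ of sample points in $B$. These points form an independent sample from $\mathbb P_F(\cdot\mid B)$. The supremum is at most $n'$ times the Wasserstein error of this sample, plus $R|n'-n|$. By Theorem 2.2 with $q=3$, its conditional expectation is at most $CR(n')^\delta+R|n'-n|$. Now use Jensen's inequality and $\mathbb E|n'-n|\le\min\{2n,\sqrt n\}\le2n^\delta$. □

**Proposition 3.9.** If A.3 holds and $\Gamma$ is not separated, then for some $c>0$
$$\liminf_{N\to\infty}\mathbb P\{D_N\ge cN^{1/\nu-1}\}>0 .$$

*Proof.* Permuting the coordinates and changing their signs does not affect $D_N$. We may therefore assume that $\operatorname{supp}\Lambda$ contains two distinct rays through points $\theta,\theta'$ with $\theta_1=\theta_1'=1$. These points differ in another coordinate. After further such changes, and an exchange of $\theta$ and $\theta'$ if necessary, we have $\theta_2>\max\{\theta_2',0\}$.

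Choose $\tau>1$, and then $\alpha_1,\alpha_2$ and $\eta>0$, so that
$$1<\alpha_1<\alpha_1+\eta<\tau,\qquad\max\{\tau\theta_2',0\}<\alpha_2<\alpha_2+\eta<\theta_2 .$$
The sets

$$U_1=\{z_1>\alpha_1+\eta,\ z_2<\alpha_2\},\quad U_2=\{z_1<\alpha_1,\ z_2>\alpha_2+\eta\},\quad U_0=\{z_1>\alpha_1,\ z_2>\alpha_2\}$$

are open, disjoint and bounded away from $0$. By homogeneity, their boundaries are $\Lambda$-null. Both $U_1$ and $U_2$ have positive $\Lambda$-measure, since $\tau\theta'\in U_1$ and $\theta\in U_2$. So has $\{z_1>\alpha_1+\eta,\ z_2>\alpha_2+\eta\}$, which contains large multiples of $\theta$.

Fix an integer $k>\Lambda\{z_1>\alpha_1\}+\Lambda\{z_2>\alpha_2\}$. The numbers of points $N^{-1/\nu}\xi^j$ in $U_0,U_1,U_2$ converge jointly to independent Poisson variables. Hence, with probability bounded away from zero, there are no points in $U_0$ and at least $k$ points in each of $U_1$ and $U_2$.

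On this event, for large $N$, we have $H_i>0$ on $N^{1/\nu}[\alpha_i,\alpha_i+\eta]$ for $i=1,2$. Lemma 3.3 then gives $D_N\ge2\eta N^{1/\nu}\cdot c/N$. □

## 4. EMPIRICAL ESTIMATES IN OPTIMIZATION PROBLEMS

### 4.1. The case of two tail indices

We first rewrite the exponent. For $u\in[0,1]$ put

$$b_1(u)=\frac1s\Big(1-\frac u\nu+(s-1)u\Big(1-\frac1\kappa\Big)\Big),\qquad b_2(u)=\frac{1-u}{2s-2}+u\Big(1-\frac1\kappa\Big).$$

These affine functions satisfy $b_2(0)\le b_1(0)=1/s$ and $b_1(1)\le b_2(1)=1-1/\kappa$. In case (I) of (3), $b_2$ is nonincreasing. In case (II), $b_1$ is nondecreasing. In case (III), $b_1$ decreases, $b_2$ increases, and they meet at $u^*$ with the value given in (3). Thus in all cases

$$\beta=\min_{0\le u\le1}\max\{b_1(u),b_2(u)\}\le\min\Big\{\frac1s,\,1-\frac1\kappa\Big\}.\tag{14}$$

If $\nu<\kappa$ and $\nu<s/(s-1)$, then $b_1>1-1/\nu$ at both endpoints. Hence $\beta>1-1/\nu$, as stated in Section 2.

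**Theorem 4.1.** Let $s\ge2$ and $1<\nu\le\kappa<\infty$, and let $\beta$ be given by (3).

1. If A.1 and A.2 are fulfilled, then for all $N\ge2$
$$\mathbb ED_N\le C(s,\nu,\kappa)\,N^{-\beta}(\log N)^9 .$$
2. There are a distribution fulfilling A.2, not depending on $N$, and a constant $c>0$ such that, under A.1,
$$\liminf_{N\to\infty}\mathbb P\{D_N\ge cN^{-\beta}\}>0 .$$

*Proof of assertion 1.* We may assume that the marginals are continuous. Indeed, let $V$ be uniform on $[-1,1]^s$ and independent of $\xi$, and let $0<\epsilon\le1$. Then $(\xi+\epsilon V)/2$ fulfills A.2, while adding $\epsilon V$ to $\xi$ changes $D_N$ by at most $4s\epsilon$. It suffices to let $\epsilon\to0$ at the end.

We split the integral of $r$ in (5) into three kinds of regions.

*The centre* is the set $\{z_{(1)}\le2\}$. For a regular sample, (10) with $R=2$ and $v=4$ bounds its contribution by $C\lambda^2N^\gamma\le C\lambda^2N^{1-\beta}$.

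*The tubes.* Divide the complement of the centre according to the first index $i$ with $|z_i|=z_{(1)}$ and according to the sign of $z_i$. By symmetry, consider the part where $t=z_i>2$. There $\mathbb P\{\xi_i>t\}<1/2$ and $\|y\|_\infty=z_{(2)}$.

Let $k\ge1$ and $l\ge0$ satisfy $2^k\le N$ and $2^{l\kappa}\le N$. The tube $G_{k,l}$ consists of the points of this part with $t\in T_k$ and $2^{l-1}<z_{(2)}\le2^l$. For $l=0$, the last condition is replaced by $z_{(2)}\le1$.

There are at most $C\lambda^2$ tubes in all, and at most $\lambda$ of them share the same $i$, sign and $k$. We can therefore assign to each tube the portion $\lambda^{-1}\int_{T_k}|H_i|\pi_i$ of the subtracted term in (5).

Define $u\in[0,1]$ by $N^u=\max\{2^k,2^{l\kappa}\}$, and put $m=N^{1-u}$ and $R=2^l$. By A.2,

$$N\mathbb P_F(G_{k,l})\le2^\kappa m,\qquad1\le m\le N2^{-k},\qquad R\le N^{u/\kappa},\qquad T_k\subset[0,2N^{u/\nu}].$$

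For a regular sample there are two bounds on the contribution of this tube.

- Since $r$ is 2-Lipschitz, (10) applies with $v=4N^{u/\nu}/R\ge1$. It gives $C\lambda^2m^\gamma R^\gamma N^{u/(s\nu)}\le C\lambda^2N^{1-b_1(u)}$.
- Proposition 3.7 gives a bound whose expectation is at most $C\lambda^7Rm^{\bar\gamma}\le C\lambda^7N^{1-b_2(u)}$.

For each tube we use the bound with the smaller power of $N$. By (14), the tubes together contribute at most $C\lambda^9N^{1-\beta}$ in expectation.

By Lemma 3.5, the sample is regular for the centre and for all tubes outside an event of probability $C\lambda^2N^{-3}$. On these regions $|r|\le CN$, and $\sigma$ has total variation at most $2N$. The exceptional event therefore contributes $O(1)$.

*The remaining set* $B$ consists of points with $z_{(2)}>N^{1/\kappa}/2$, or with some coordinate beyond an extreme marginal quantile of level $1/N$. Thus $\mathbb P_F(B)\le C/N$. Since $|r|\le2sz_{(2)}$,

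$$\mathbb E\sup_{f\in\mathcal L}\Big|\int_Br\,\mathrm d\sigma\Big|\le4sN\int_0^\infty\min\{C/N,\,t^{-\kappa}\}\,\mathrm dt\le CN^{1/\kappa}\le CN^{1-\beta}.$$

Adding the contributions and dividing by $N$ proves the assertion.

*Proof of assertion 2.* We give an example for each case.

*Case (I).* Let $\xi=T\Theta$, where $\mathbb P\{T>t\}=t^{-\kappa}$ for $t\ge1$, and $\Theta$ is independent of $T$ and uniform on $\{e_1,e_1+e_2\}$. This law fulfills A.2. It also fulfills A.3 with index $\kappa$ and a measure $\Gamma$ that is not separated. Proposition 3.9 gives the assertion.

*Cases (II) and (III), $s=2$.* Here $\beta=1/2$. Let $\xi$ be uniform on $\{0,1\}^2$. Then
$$ND_N\ge\int|z_1-z_2|\,\mathrm d\sigma-\Big|\int z_1\,\mathrm d\sigma\Big|-\Big|\int z_2\,\mathrm d\sigma\Big| .$$
The three integrands are uncorrelated. After division by $\sqrt N$, the three integrals therefore converge to independent nondegenerate normal variables, and the assertion follows.

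*Case (II), $s\ge3$.* Apply (7) to the uniform law on $[0,1]^s$.

*Case (III), $s\ge3$.* Here $\kappa<2$ and $0<u^*\le1$. Let

$$\xi=(T,\ T^{\nu/\kappa}V_2,\ \dots,\ T^{\nu/\kappa}V_s),\tag{15}$$

where $\mathbb P\{T>t\}=t^{-\nu}$ for $t\ge1$, the $V_i$ are uniform on $[0,1]$, and all these variables are independent. This law fulfills A.2. For $\epsilon\in(0,1)$ put

$$A=\epsilon N^{u^*/\nu},\qquad R=A^{\nu/\kappa},\qquad n=NA^{-\nu}\ge1,\qquad Q=[A,2A]\times[0,R]^{s-1}.$$

Take $N$ so large that $A\ge1$. Then $R\le A$ and $N\mathbb P_F(Q)\le n$. The density condition of Lemma 3.4 holds with a constant $c_0$ independent of $\epsilon$ and $N$.

For $\ell=(AR^{s-1}/n)^{1/s}$, the definition of $u^*$ gives

$$\frac{n\ell}{A\sqrt n}=N^{\frac{s-2}{2s}}A^{-p}=\epsilon^{-p},\qquad p:=\frac{\nu(s-2)}{2s}+\frac{s-1}s\Big(1-\frac\nu\kappa\Big)>0 .$$

Hence $(\ell/R)^{s-1}=A/(n\ell)=\epsilon^p/\sqrt n\le1$, which is the first condition of Lemma 3.4. Since $\kappa<2$,

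$$\mathbb E\sum_i\int_{I_i}|H_i|\,\mathrm dt\le A\sqrt n+(s-1)\int_0^R\sqrt{Nt^{-\kappa}}\,\mathrm dt\le CA\sqrt n .$$

By Markov's inequality, with probability at least $1/4$ the box contains at most $2n$ sample points and this sum is at most $4CA\sqrt n$. On that event, Lemma 3.4 gives
$$ND_N\ge(c\epsilon^{-p}-4C)A\sqrt n .$$
Fix $\epsilon$ so small that the bracket is positive. Then $A\sqrt n$ is a constant multiple of $N^{u^*/\nu+(1-u^*)/2}=N^{1-\beta}$. □

Together with (2), this gives a valid form of the marginal bound, with the same leading constant.

**Corollary 4.2.** Let A.1 and A.2 be fulfilled. Simultaneously for all problems (1),

$$|\varphi(F,X)-\varphi(F^N,X)|\le L\sum_{i=1}^s\int_{-\infty}^\infty|F_i(t)-F_i^N(t)|\,\mathrm dt+LD_N,$$

where $N^{\beta'}D_N\to0$ in probability for every $\beta'<\beta$. For some problem (1) fulfilling A.2, the inequality holds with no remainder of order $o_{\mathbb P}(N^{-\beta})$ in place of $LD_N$.

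*Proof.* The first claim follows from (2) and Theorem 4.1. For the second, combine the distribution from assertion 2 of that theorem with the problem constructed in Section 3.1, for which (2) is an equality. □

### 4.2. The case of tails of stable type

When the two largest coordinates have the same tail index, Theorem 4.1 does not decide whether $D_N$ is negligible. The answer then depends on the directions in which large observations occur.

**Theorem 4.3.** Let $s\ge2$, and let A.1 and A.3 be fulfilled with $\nu\in(1,2)$.

1. If $\Gamma$ is separated and $\nu<s/(s-1)$, then $\mathbb E(W_N/M_N)\to1$.
2. Suppose that $\Gamma$ is not separated, or that A.4 holds and $\nu\ge s/(s-1)$. Then for some $\eta>0$
$$\liminf_{N\to\infty}\mathbb P\{W_N>(1+\eta)M_N\}>0 .$$

In particular, under A.4, $W_N/M_N\to1$ in probability if and only if $\Gamma$ is separated and $\nu<s/(s-1)$.

*Proof.* Put $a_N=N^{1/\nu}$. Assumption A.3 implies $\mathbb P\{\|\xi\|>t\}\le Ct^{-\nu}$. We first show that, for large $N$,

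$$NM_N\ge ca_N\quad\text{for every sample},\qquad N\,\mathbb EM_N\le Ca_N.\tag{16}$$

After a change of sign, we may assume that $\Lambda\{z_i>1\}>0$ for some $i$. Choose $t_1<t_2$ with $\Lambda\{z_i>t_1\}=2/3$ and $\Lambda\{z_i>t_2\}=1/3$. For large $N$ and $t\in[a_Nt_1,a_Nt_2]$, the number $N\mathbb P\{\xi_i>t\}$ lies in $[1/4,3/4]$. Sample counts are integers, so $|H_i(t)|\ge1/4$ there. This is the first bound. The second follows by integrating
$$\mathbb E|H_i(t)|\le C\min\{(N|t|^{-\nu})^{1/2},\ N|t|^{-\nu}\}.$$

If $\Gamma$ is not separated, assertion 2 follows from Proposition 3.9, (16) and Markov's inequality. If $\nu\ge s/(s-1)$, then $s\ge3$ and $N^{1/\nu-1}\le N^{-1/s}$. In that case we use (7) instead of Proposition 3.9.

It remains to prove assertion 1. Let $\mathcal C$ be the union of the rays through the finitely many points of $\operatorname{supp}\Gamma$. Given $f\in\mathcal L$, define

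$$h_i(t\theta_i)=|\theta_i|\,f(t\theta)\qquad\text{for }t\ge0,\ \theta\in\operatorname{supp}\Gamma,\ \theta_i\ne0,$$

and put $h_i=0$ on any half-line not covered by this rule. Because $\Gamma$ is separated, the definition is consistent. Each $h_i$ is 1-Lipschitz, and $\sum_ih_i(z_i)=f(z)$ on $\mathcal C$, since $\|\theta\|=1$.

Thus $\tilde r=f-\sum_ih_i(z_i)$ belongs to $2\mathcal L$ and satisfies $|\tilde r|\le2\operatorname{dist}(\cdot,\mathcal C)$. Moreover, $ND_N\le\sup_f\int\tilde r\,\mathrm d\sigma$.

Fix $\epsilon>0$. The set $\{\|z\|>\epsilon a_N\}$ contributes to the expectation of this supremum at most

$$4N\,\mathbb E\big[\operatorname{dist}(\xi,\mathcal C);\ \|\xi\|>\epsilon a_N\big]=o(a_N).$$

The last relation holds by A.3, because $\Lambda$ is carried by $\mathcal C$ and the tail bound gives uniform integrability.

For the set $\{\|z\|\le\epsilon a_N\}$, choose $\delta$ with $\gamma<\delta<1/\nu$. This is possible since $\nu<s/(s-1)$. Apply Lemma 3.8 to the unit ball and to the intersections of this set with the shells $\{2^{k-1}<\|z\|\le2^k\}$. For large $N$ the total contribution is at most

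$$C\sum_{k\ge0,\ 2^k\le2\epsilon a_N}2^k(N2^{-k\nu})^\delta\le C\epsilon^{1-\delta\nu}a_N .$$

Letting $N\to\infty$ and then $\epsilon\to0$ gives $N\,\mathbb ED_N=o(a_N)$. By the first bound in (16), $\mathbb E(D_N/M_N)\to0$. □

## 5. EXAMPLES

**1. Independent components.** If the components are independent with tails $O(t^{-\nu})$, $\nu>1$, then A.2 holds with $\kappa=2\nu$ after rescaling. Formula (3) gives $\beta=1/s$. So the remainder has the rate known for bounded data, up to logarithms, however close $\nu$ is to 1. By (7), this exponent is exact when $s\ge3$ and A.4 holds.

**2. Stable laws.** For independent stable components of a common index, $\Gamma$ is separated. With the index $\nu=1.8$ used in the simulations of [9], we get $W_N/M_N\to1$ for $s=2$. For $s\ge3$, (7) and (16) give $W_N/M_N\to\infty$ in probability. For a nondegenerate elliptical stable law, $\Gamma$ has full support, so the ratio does not tend to one for any $s\ge2$ and $\nu\in(1,2)$.

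**3. Factor models.** Separation is weaker than asymptotic independence. Let $\xi=\sum_kS_k\theta^k+\zeta$, where the $S_k$ are independent stable variables of index $\nu\in(1,2)$ and $\zeta$ is an independent standard normal vector. If the nonzero loading vectors $\theta^k$ have disjoint supports, then $\Gamma$ is separated. Hence $W_N/M_N\to1$ exactly when $\nu<s/(s-1)$, although components in the same group take large values together.

**4. The third regime.** Take the law (15) with $s=3$, $\nu=6/5$ and $\kappa=3/2$. Both $W_N$ and $M_N$ are of order $N^{-1/6}$. The dimension and the second tail index would each suggest a remainder of order $N^{-1/3}$. In fact $u^*=3/5$, and $\mathbb ED_N$ is of order $N^{-3/10}$ up to a logarithmic factor.

## 6. CONCLUSION – DISCUSSION

The reduction to marginal distributions is not a valid inequality, but heavy tails can make it asymptotically exact. Under A.1 and A.2, Theorem 4.1 gives the sharp worst-case exponent of the missing term. For stable laws with a density and index in $(1,2)$, Theorem 4.3 determines exactly when that term is negligible. In those cases, any limit in distribution of $N^{1-1/\nu}M_N$ is also the limit of $N^{1-1/\nu}W_N$.

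The ninth power of the logarithm has not been optimized, and the correct logarithmic factors remain open. Our proofs use independent sampling, in particular in the estimate (13). We have not treated dependent samples or constraint sets that depend on $F$.
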